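# THE LAG SETS FOR WHICH THE LOCAL BOOTSTRAP CAN BE RUN RECURSIVELY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local bootstrap redraws $X_t$ from an estimate of its conditional distribution given a selective past $Y_t=(X_{t-j},\,j\in J)$. We ask for which finite lag sets $J$ these draws can be fed back into the past to produce a whole series in which $(X_t,Y_t)$ has the right distribution. With the true conditional distribution, this is possible for every stationary process if and only if $J=\{d,2d,\dots,md\}$. For every other $J$, the recursion explodes for some Gaussian moving average. For some finitely dependent process it is absorbed in a set that the data visit arbitrarily rarely. The explosion result is a converse to the causality theorem for the Yule–Walker equations. We also find the limit of the recursively bootstrapped kernel estimator for geometrically absolutely regular processes with a positive continuous density on a cube, bounded responses and suitable bandwidths. Outside the above lag sets, the limiting coverage can be any number in $(0,1)$. Finally, under the same mixing and boundedness conditions, local smoothness and oversmoothing, adding noise to the data without resampling reproduces the asymptotic bias and variance for every $J$.

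*Key words and phrases:* Markov bootstrap, selective past, subset autoregression, kernel estimators, Shanks' conjecture.

## 1. Introduction

Consider a strictly stationary real process $\{X_t,\,t\in\mathbb Z\}$ and a set $J=\{j_1<\dots<j_m\}$ of positive integers. Put $p=j_m$ and $Y_t=(X_{t-j_1},\dots,X_{t-j_m})$. Write $F(\cdot\mid y)$ for the distribution of $X_t$ given $Y_t=y$, and $g(y)$ and $V(y)$ for the conditional mean and variance of a response $\phi(X_t)$. From observations $X_1,\dots,X_T$ one estimates $g(x)$ by

$$\hat g_h(x)=\frac{\sum_t\phi(X_t)K_h(x-Y_t)}{\sum_tK_h(x-Y_t)},\qquad K_h=h^{-m}K(\cdot/h).\tag{1.1}$$

Sums over time run from $p+1$ to $T$ and have $N=T-p$ terms. Let $f$ be the density of $Y_t$, and suppose that $(Th^{m+4})^{1/2}\to C_h\ge0$. Under mixing and smoothness conditions, $\sqrt{Th^m}(\hat g_h(x)-g(x))$ is asymptotically normal with mean and variance

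$$B(x)=\frac{C_hK_2}{2f(x)}\{\nabla^2(gf)-g\nabla^2f\}(x),\qquad \sigma^2(x)=\frac{V(x)}{f(x)}\int K^2;\tag{1.2}$$

cf. Robinson (1983). Here $\nabla^2$ is the Laplacian and $K_2=\int u_1^2K(u)\,du$.

This limit involves only $F$ and $f$. Paparoditis and Politis (2000) used this fact to construct their local bootstrap, which keeps the $Y_t$ fixed and redraws each $X_t$ from an estimate of $F(\cdot\mid Y_t)$. Their lags $i_k$ are our $j_k-1$. At the end of their Section 2 they suggest, without proof, that one could instead generate a whole series by using the estimate of $F$ as a Markov transition. The new series is meant to imitate both $F$ and the law of $Y_t$.

Such a recursion has the right conditional distribution by construction, but it generates its own law for $Y_t$. We determine the lag sets for which this law is always the right one. Call $J$ *regular* if

$$J=\{d,2d,\dots,md\}\quad\text{for some integer } d\ge1.$$

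Thus $\{3\}$, $\{1,2\}$ and $\{12,24\}$ are regular, while $\{2,3\}$, $\{1,12\}$ and $\{1,12,13\}$ are not. We show that the regular sets are exactly those that work for all stationary processes. Each of the other sets admits three kinds of failure: exponential explosion, absorption in a rare set, and an arbitrary error in the bootstrap variance. We also give a different way of generating a whole series, which works for every $J$ under mixing and smoothness conditions. The theorem of Paparoditis and Politis (2000) concerns the non-recursive method and is not affected.

Markov bootstraps were developed by Rajarshi (1990), Paparoditis and Politis (2002) and Horowitz (2003). The closest earlier result is that of Paparoditis and Politis (2001), who validate Markovian local resampling for kernel estimators beyond Markov processes. These schemes condition on consecutive lags, and our positive statements for $J=\{1,\dots,m\}$ are in substance known from that work. The idea of identifying a *companion* process that a bootstrap actually imitates comes from Kreiss *et al.* (2011). Regularity says that any two parents of a time point are themselves joined by a lag, which is the condition defining perfect directed graphs; cf. Lauritzen (1996).

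For Gaussian data our question concerns subset autoregression; see Brockwell *et al.* (2005). A Yule–Walker fit with consecutive lags is always causal; see Vaidyanathan *et al.* (1997) for a short proof. It is well known that particular subset fits are not, but we know of no earlier classification of the lag sets. In several variables, the corresponding stability conjecture of Shanks *et al.* (1972) was disproved by Genin and Kamp (1975). Its weak form was disproved, for the support $\{1,z_1,z_2\}$, by Bénéteau *et al.* (2024). Our classification decides both forms for every finite support containing the constant term.

Section 2 gives the assumptions and results, and Section 3 gives three explicit examples. Section 4 summarizes, and the proofs are in Section 5.

## 2. Assumptions and bootstrap limits

We begin with the recursion based on the true $F$. A *companion chain* of $\{X_t\}$ is a process $\{X_t^\circ,\,t\ge1\}$ such that, for $t>p$, the distribution of $X_t^\circ$ given all earlier values is $F(\cdot\mid Y_t^\circ)$. We use a version of $F$ that is weakly continuous on the support of $Y_t$ whenever there is one.

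For a centered process with autocovariance $\gamma$, the subset Yule–Walker equations and their polynomial are

$$\sum_{k\in J}\gamma(j-k)a_k=\gamma(j)\quad(j\in J),\qquad A_J(z)=1-\sum_{j\in J}a_jz^j.\tag{2.1}$$

By a *moving average* we mean a centered, nonzero moving average of finite order. All its covariance matrices are nonsingular. If it is Gaussian, its companion chains are autoregressions with polynomial $A_J$.

**THEOREM 2.1.** *The following are equivalent.*

i) *$J$ is regular.*

ii) *Every strictly stationary process has a stationary companion chain for which $(X_t^\circ,Y_t^\circ)$ has the law of $(X_t,Y_t)$.*

iii) *Every Gaussian moving average has a stationary companion chain.*

iv) *For every moving average, $A_J$ has no zero in the closed unit disc.*

*If $J$ is not regular, there are a Gaussian moving average with $\sum_{j\in J}a_j>1$ and a number $\lambda>1$ such that each of its companion chains satisfies*

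$$\liminf_{t\to\infty}\lambda^{-t}\max_{0\le i<p}|X_{t-i}^\circ|>0\quad\text{almost surely}.\tag{2.2}$$

*Remark 2.1.* Adding lags gives a general guarantee only if the enlarged set is regular. The smallest such set has $p/\gcd(J)$ elements. For $J=\{1,12\}$, one would have to condition on twelve lags to bootstrap a two-dimensional smoother.

The classification extends to several variables. Let $J\subset\{0,1,\dots\}^r\setminus\{0\}$ have $m\ge1$ elements, and let $P$ be a real polynomial in $r$ variables with $P(0)\ne0$. Its *least squares inverse* is the polynomial $R$ in the span of $1$ and $z^j$, $j\in J$, that minimizes the integral of $|1-RP|^2$ over the unit torus. Shanks' conjecture asserted that $R$ has no zeros in the open unit polydisc. The weak form asserted this when $P$ has none in the closed polydisc.

**COROLLARY 2.1.** *If $J=\{v,2v,\dots,mv\}$ for some $v$, then $R$ has no zero in the closed polydisc. For every other $J$ there is a real $P$, without zeros in the closed polydisc, such that $R(s,\dots,s)=0$ for some $s\in(0,1)$.*

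Bénéteau *et al.* (2024, Section 5) ask whether some ordering of the monomials in two variables forces all successive inverses to be zero-free. By the corollary none does, since some initial segment contains $1$, $z_1$ and $z_2$.

We now turn to the recursion based on an estimate of $F$. Throughout, $\|\cdot\|$ is the maximum norm.

**(A1)** The function $\phi$ is bounded and measurable. The process is geometrically absolutely regular: $\beta(l)\le Ce^{-cl}$ for some $C,c>0$. Here $\beta(l)$ is the total variation distance between the joint law of $\{X_t,t\le0\}$ and $\{X_t,t\ge l\}$ and the product of their laws.

**(A2)** The kernel $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]^m$, with $K(0)>0$ and $\int u_iu_kK(u)\,du=\delta_{i,k}K_2$.

The *recursive local bootstrap* sets $X_t^*=X_t$ for $t\le p$. For $t>p$ it draws $X_t^*$ from $\hat F_b(\cdot\mid Y_t^*)$, where

$$\hat F_b(I\mid y)=\frac{\sum_s1_I(X_s)K_b(y-Y_s)}{\sum_sK_b(y-Y_s)}.\tag{2.3}$$

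If the denominator vanishes, it takes an $X_s$ for which $\|Y_s-y\|$ is smallest. Let $\hat g_h^*$ be (1.1) computed from this series.

The series $\{X_t^*\}$ consists of observed values and so cannot explode. It can, however, lose contact with nearly all of the data.

**THEOREM 2.2.** *Suppose that $J$ is not regular, and let $\varepsilon>0$. Let $F_0$ and $F_1$ have continuous densities on $\mathbb R$ that vanish outside $[0,1]$ and $[3,4]$, respectively. There is a stationary, finitely dependent $0$–$1$ sequence $\{\xi_t\}$ with $P(\xi_t=1)<\varepsilon$ for which the following holds. If, given $\{\xi_t\}$, the $X_t$ are independent with laws $F_{\xi_t}$, then:*

i) *Every companion chain with starting values in $[0,1]\cup[3,4]$ is, after an almost surely finite stopping time, an i.i.d. sequence with law $F_1$.*

ii) *If* (A2) *holds, $b\to0$ and $Tb^m\ge T^\delta$ for some $\delta>0$, then under the joint law of data and bootstrap,*

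$$\lim_{n\to\infty}\liminf_{T\to\infty}P\bigl(X_t^*\in[3,4]\text{ for all }n\le t\le T\bigr)=1.$$

Thus an arbitrarily rare contamination of an i.i.d. sequence takes over the bootstrap series. The next assumption excludes both explosion and absorption.

**(A3)** The vector $(X_t,Y_t)$ takes values in $[0,1]^{m+1}$ and has a continuous, strictly positive density there. The point $x$ lies in $(0,1)^m$.

**(A4)** As $T\to\infty$, $h\to0$, $b\to0$, $Th^m\to\infty$, and $Tb^mh\ge T^\delta$ for some $\delta>0$.

To separate variance from bias we use the centering

$$\bar g^*(x)=\frac{\sum_t\hat g_b(Y_t^*)K_h(x-Y_t^*)}{\sum_tK_h(x-Y_t^*)}.$$

The symbol $\Rightarrow^*$ denotes weak convergence, in probability, of the conditional law given the data.

**THEOREM 2.3.** i) *Under* (A1)–(A4)*, the stationary companion chain exists and is unique in law, $Y_t^\circ$ has a continuous positive density $f^\circ$ on $[0,1]^m$, and*

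$$\sqrt{Th^m}\,\bigl(\hat g_h^*(x)-\bar g^*(x)\bigr)\Rightarrow^*N\Bigl(0,\ \sigma^2(x)\frac{f(x)}{f^\circ(x)}\Bigr).\tag{2.4}$$

*If also $Th^{m+2}=o(b^2)$, then $\bar g^*(x)$ may be replaced by $\hat g_b(x)$. If $J$ is regular, then $f^\circ=f$.*

ii) *Suppose that $J$ is not regular and that* (A2) *and* (A4) *hold. Let $\phi(z)=z$ on $[0,1]$, let $x\in(0,1)^m$ have distinct coordinates, and let $\rho>0$. There is a finitely dependent stationary process satisfying* (A3) *such that $f(x)/f^\circ(x)=\rho$, $\sigma^2(x)>0$, and*

$$\sqrt{Th^m}(\hat g_h(x)-g(x))\Rightarrow N(0,\sigma^2(x)).$$

In part ii), the equal-tailed interval of nominal level $1-\alpha$ based on (2.4) has limiting coverage

$$2\Phi\bigl(\sqrt\rho\,\Phi^{-1}(1-\alpha/2)\bigr)-1,\tag{2.5}$$

where $\Phi$ is the standard normal distribution function. This can be any number in $(0,1)$. All bandwidth conditions of the theorem hold, for instance, for $h=T^{-1/(m+1)}$ and $b=T^{-\eta}$ with small $\eta>0$.

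A whole series with the desired property can still be produced without filling the gaps in $J$. Let the $W_t$ be i.i.d. with density $\kappa$, independent of the data, and put

$$X_t^\dagger=X_t+bW_t,\qquad t=1,\dots,T.\tag{2.6}$$

This is the smoothed bootstrap of Efron (1979) with the resampling step omitted. Let $L(u)=\prod_{i=1}^m\kappa(u_i)$. Given the data, and at a uniformly chosen time $t$, the pair $(X_t^\dagger,Y_t^\dagger)$ has density

$$N^{-1}\sum_s\kappa_b(z-X_s)L_b(y-Y_s).\tag{2.7}$$

This holds for every lag set. Let $g^\dagger(x)$ be the conditional mean of $\phi$ at $x$ under (2.7), and let $\hat g_h^\dagger$ be (1.1) computed from (2.6).

**(A5)** The vector $(X_t,Y_t)$ has a density $f_{XY}$. Near $x$, the map $y\mapsto f_{XY}(\cdot,y)$ into $L^1(\mathbb R)$ is twice continuously differentiable. Moreover $f(x)>0$ and $V(x)>0$. The density $\kappa$ is twice continuously differentiable and vanishes outside $[-1,1]$.

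**THEOREM 2.4.** *Let $J$ be arbitrary and assume* (A1), (A2) *and* (A5)*. If $Th^m\to\infty$, $(Th^{m+4})^{1/2}\to C_h\in[0,\infty)$, $b\to0$ and $Tb^{m+4}/\log T\to\infty$, then*

$$\sqrt{Th^m}\,\bigl(\hat g_h^\dagger(x)-g^\dagger(x)\bigr)\Rightarrow^*N\bigl(B(x),\sigma^2(x)\bigr).$$

*Remark 2.2.* The method is therefore valid whenever, in addition, the estimator has its usual limit (1.2). The condition on $b$ involves the number of lags and not their span, so one series serves all lag sets with at most $m$ elements. Since $h/b\to0$, the noise selects a small random fraction of the $b$-neighbors of $x$ for the $h$-window, and this selection takes the place of resampling. The method is not intended for global statistics such as the sample mean.

## 3. Numerical examples

The numbers in this section come from closed formulas, not from simulation.

*Example 1.* Let $J=\{1,3\}$ and $\gamma(k)=\cos k\theta$, with $\pi/2<\theta<2\pi/3$. Then

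$$A_J(z)=(1-2z\cos\theta+z^2)(1-\lambda z),\qquad\lambda=-\frac1{2\cos\theta}>1.$$

Indeed, this polynomial has no $z^2$ term and annihilates the process. The covariance is a limit of moving average covariances, and $\lambda\to\infty$ as $\theta\downarrow\pi/2$. So with only two lags, the growth factor in (2.2) can be arbitrarily large.

*Example 2.* In the construction that proves Theorem 2.3 ii), use a fair coin and the values $(u(0),u(1))=(1.8,0.2)$ and $(v(0),v(1))=(0.2,1.8)$. Then $\rho=0.36$. By (2.5), a nominal 95% interval has limiting coverage of about 76%. The regression function is constant, so none of this error is due to smoothing bias.

*A model for the lynx data.* Moran (1953) fitted to the centered logarithms of the Canadian lynx series the model

$$X_t=1.41X_{t-1}-0.77X_{t-2}+e_t.$$

Take this model, with Gaussian errors, as the truth. The set $J=\{3\}$, used for these data by Paparoditis and Politis (2000), is regular. Now add one lag, so that $J=\{2,3\}$. Substitution gives

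$$X_t=1.2181X_{t-2}-1.0857X_{t-3}+(e_t+1.41e_{t-1}).$$

The term in parentheses is independent of $Y_t$. Hence

$$A_J(z)=(1+1.41z)(1-1.41z+0.77z^2),$$

and the companion chain grows like $1.41^t$. Over the 114 years of the record this is a factor of about $10^{17}$.

## 4. Conclusions

The limit law of a kernel estimator depends on a conditional distribution and on the law of the selective past. Running the first recursively recovers the second, for all stationary processes, exactly when $J=\{d,2d,\dots,md\}$. For other lag sets the failure is present with the true conditional distribution, so a larger sample does not remove it. A recursion on such a set needs further justification, such as an assumption that the omitted lags are irrelevant. Without one, the selective past can be kept fixed, as in the original local bootstrap, or the series (2.6) can be used under the conditions of Theorem 2.4.

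## 5. Proofs

Lemma 5.1 records two arithmetic facts. Lemma 5.2 is the main step toward Theorem 2.1 and its corollary. Lemma 5.3 controls the estimator (2.3) and is used for Theorems 2.2 and 2.3. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use two published limit results.

**(M)** Suppose that the martingale differences in a triangular array are bounded by constants tending to zero, and that the sums of their conditional variances converge in probability to a constant $v$. Then the row sums converge in law to $N(0,v)$ (Hall and Heyde (1980), Corollary 3.1 and the remarks following it).

**(D)** Suppose that the $\zeta_t$ are centered and $l$-dependent, and that $s^2=\operatorname{Var}\sum\zeta_t>0$. Then the Kolmogorov distance between the law of $s^{-1}\sum\zeta_t$ and $N(0,1)$ is at most $C_ls^{-3}\sum E|\zeta_t|^3$ (Chen and Shao (2004), Theorem 2.6).

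**LEMMA 5.1.** *Suppose that $J$ is not regular. Then*

a) *$J+u\subset J\cup\{0\}$ holds only for $u=0$;*

b) *there are $k<j$ in $J$ with $j-k\notin J$.*

PROOF. Suppose that the inclusion holds with $u\ne0$. Then $u<0$, because $p$ is the largest lag. Counting elements gives $J+u=\{0,j_1,\dots,j_{m-1}\}$. So $j_1,\,j_2-j_1,\dots,j_m-j_{m-1}$ all equal $-u$, and $J$ is regular. This proves a). If b) failed, the inclusion would hold with $u=-j_1$. ∎

**LEMMA 5.2.** *If $J$ is not regular, then $A_J(1)<0$ for some moving average.*

PROOF. It suffices to find any real autocovariance $\gamma$ for which the matrix in (2.1) is nonsingular and $A_J(1)<0$. Indeed, $\gamma(k)(1-|k|/M)_+$ is nonnegative definite and finitely supported, so it is the autocovariance of a moving average. The corresponding solution of (2.1) converges to that for $\gamma$ as $M\to\infty$.

We use induction on $m$. There is nothing to prove for $m=1$, since singletons are regular. Let $m\ge2$ and $J'=J\setminus\{p\}$.

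*Case 1: $J'\ne p-J'$.* For $\epsilon>0$ and real $\theta$, consider

$$\gamma(k)=1\{p\text{ divides }k\}+\epsilon\cos k\theta.$$

This is the autocovariance of a periodically repeated white noise plus an independent sinusoid. Differences of lags are smaller than $p$ in modulus. So at $\epsilon=0$ the matrix in (2.1) is the identity, and the solution is $a_j=1\{j=p\}$. Expanding in $\epsilon$ gives

$$a_j=1\{j=p\}+\epsilon\{\cos j\theta-\cos(p-j)\theta\}+O(\epsilon^2).$$

Therefore

$$A_J(1)=-\epsilon D(\theta)+O(\epsilon^2),\qquad D(\theta)=\sum_{j\in J}\{\cos j\theta-\cos(p-j)\theta\}.$$

At $\theta_l=2\pi l/p$ we have

$$D(\theta_l)=0,\qquad D'(\theta_l)=-p\sum_{j\in J'}\sin j\theta_l.$$

If all these derivatives vanished, the indicators of $J'$ and $p-J'$ would have the same discrete Fourier transform modulo $p$. Both sets lie in $\{1,\dots,p-1\}$, so they would be equal. Hence $D$ has a simple zero, and it is positive at some $\theta$. For this $\theta$ and small $\epsilon$ we obtain $A_J(1)<0$.

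*Case 2: $J'=p-J'$.* Then $p=\min J'+\max J'$. If $J'$ were $\{d,\dots,(m-1)d\}$, we would have $p=md$, and $J$ would be regular. So $J'$ is not regular, and by induction there is a moving average with $A_{J'}(1)<0$. Let $a_j'$ be its coefficients for $J'$, and put

$$e=X_0-\sum_{j\in J'}a_j'X_{-j},\qquad\tilde e=X_{-p}-\sum_{j\in J'}a_j'X_{-p+j}.$$

Since $J'=p-J'$ and $\gamma$ is even, these are the residuals of $X_0$ and $X_{-p}$ after projection on the same variables $X_{-j}$, $j\in J'$. They have equal variances. Their correlation $\varrho$ satisfies $|\varrho|<1$, because the $X_t$ are linearly independent. As in the Durbin–Levinson recursion, it follows that

$$X_0-\sum_{j\in J}a_jX_{-j}=e-\varrho\tilde e.$$

Summing the coefficients on both sides gives $A_J(1)=(1-\varrho)A_{J'}(1)<0$. ∎

PROOF OF THEOREM 2.1. Let $J$ be regular. The first $m$ and the last $m$ coordinates of $(X_{t-md},\dots,X_{t-d},X_t)$ have the same law. Started from this law, the Markov chain of order $m$ with transition $F$ is therefore stationary, and its blocks of length $m+1$ have the law of that vector. Place $d$ independent copies of this chain on the residue classes modulo $d$. The result is a companion chain. It is stationary, because a unit time shift only permutes the copies and shifts one of them. This proves ii), and ii) implies iii). Statement iv) is the classical causality theorem applied to $\{X_{dt}\}$.

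Now suppose that $J$ is not regular, and take a Gaussian moving average as in Lemma 5.2. Since $A_J(0)=1$ and $A_J(1)<0$, we can write

$$A_J(z)=(1-\lambda z)\sum_{i=0}^{p-1}c_iz^i,\qquad\lambda>1,$$

with real $c_i$. For a companion chain, put $U_t=\sum_ic_iX_{t-i}^\circ$. Then $U_t=\lambda U_{t-1}+e_t$ for $t>p$, where the $e_t$ are i.i.d. nondegenerate normal variables independent of the starting values. Hence, almost surely,

$$\lambda^{-t}U_t\to\lambda^{-p}U_p+\sum_{s>p}\lambda^{-s}e_s.$$

The limit has a density, so it is almost surely nonzero. This gives (2.2), which no stationary sequence can satisfy. Thus ii), iii) and iv) all fail. ∎

PROOF OF COROLLARY 2.1. Define $A_J$ by (2.1) for the autocovariance on $\mathbb Z^r$ with spectral density $|P|^2$. The normal equations say that, for the weight $|P|^2$, the polynomial $R$ is orthogonal to every $z^j$ with $j\in J$, but not to $1$. So $R$ is a nonzero multiple of $A_J$. If $J=\{v,\dots,mv\}$, then $A_J$ is an ordinary Yule–Walker polynomial evaluated at $z^v$. This proves the first assertion.

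Otherwise choose a linear form $\ell$ with positive integer coefficients that is injective on $\{kv:v\in J,\ 1\le k\le m\}$. Then $\ell(J)$ is not regular, since $\ell(j)=k\ell(v)$ forces $j=kv$. Let $\gamma$ be given by Lemma 5.2 for $\ell(J)$. For the autocovariance $\gamma\circ\ell$ on $\mathbb Z^r$, the matrix in (2.1) is nonsingular and

$$A_J(1,\dots,1)<0.\tag{5.1}$$

This inequality persists under small changes of the finitely many covariances involved. Smooth the spectral measure, add a small constant, and approximate the logarithm of the result uniformly. We find that (5.1) holds for a spectral density $e^u$, where $u$ is a real even trigonometric polynomial. Rescaling the density, we may take $u\ge0$.

The next step adapts a device of Rudin (1969, Section 2.4). Let $n\ge1$ bound the degree of $u$ in each variable, and put $w=(z_1\cdots z_r)^n$. Then

$$G_M=-u\sum_{k=1}^M(1-k/M)w^k$$

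is a real polynomial in $z$, with no negative powers. On the torus,

$$|e^{G_M}|^2=\exp\{u\,(1-\mathcal F_M(w))\},$$

where $\mathcal F_M\ge0$ is the Fejér kernel. This function is bounded by $e^u$ and converges to $e^u$ almost everywhere. So (5.1) holds for $|e^{G_M}|^2$ when $M$ is large. A Taylor polynomial $P$ of $e^{G_M}$ of sufficiently high degree has no zeros in the closed polydisc, and (5.1) still holds for $|P|^2$. Since $A_J(0)=1$, the function $s\mapsto A_J(s,\dots,s)$ vanishes somewhere in $(0,1)$. ∎

**LEMMA 5.3.** *Assume the mixing condition of* (A1)*, assumption* (A2)*, and $b\ge1/T$. Let $D\subset\mathbb R^m$ be bounded, and let $\mathcal H_T$ be a family of at most $T$ measurable functions from $\mathbb R$ to $[0,1]$. Suppose that, for some $\epsilon>0$ and all large $T$,*

$$e(y,\psi):=E\bigl[\psi(X_t)K((y-Y_t)/b)\bigr]\ge T^{\epsilon-1}\qquad(y\in D,\ \psi\in\mathcal H_T).$$

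*Then*

$$\sup_{y\in D,\,\psi\in\mathcal H_T}\left|\frac{\sum_s\psi(X_s)K((y-Y_s)/b)}{N\,e(y,\psi)}-1\right|\to0\quad\text{in probability}.$$

PROOF. Moving $y$ by $T^{-3}$ changes the sample average and its expectation by $O(T^{-2})$. We may therefore replace $D$ by a subset of $O(T^{3m})$ points.

Split the times into residue classes modulo $l=\lceil\log^2T\rceil$. Within a class, the joint law of the pairs $(X_s,Y_s)$ is within total variation distance $T\beta(l-p)$ of the product law. Apply Chernoff's inequality under the product law and take a union bound. For $\eta\in(0,1)$, the probability that some class has relative error above $\eta$, for some $y$ and $\psi$, is at most

$$l\bigl\{T\beta(l-p)+CT^{3m+1}\exp(-c\eta^2T^\epsilon/l)\bigr\}.$$

This tends to zero. ∎

PROOF OF THEOREM 2.2. Declare each time $s\in\mathbb Z$ active, independently, with a probability in $(0,1)$ smaller than $\varepsilon/(m+1)$. Give it an independent, uniformly chosen subset $M_s\subset J$. Retain an active time if no other active time lies within distance $2p$. The *word* of a retained time $s$ is the set $s-(M_s\cup\{0\})$. Put $\xi_t=1$ if $t$ belongs to a word, and $\xi_t=0$ otherwise.

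This sequence is stationary and finitely dependent, and $P(\xi_t=1)<\varepsilon$. Different words are more than $p$ apart.

Call $\{j\in J:\xi_{t-j}=1\}$ the *pattern* at $t$, and let $\pi(M)$ be the conditional probability that $\xi_t=1$ given the pattern $M$. For each $M\subset J$, with positive probability $t$ is retained and $M_t=M$. On that event the pattern is $M$ and $\xi_t=1$. Hence every pattern occurs, and $\pi_0=\min_M\pi(M)>0$.

If the pattern at $t$ is $J$, then $t-J$ lies in a single word, say that of $s$. So $J+(s-t)\subset J\cup\{0\}$. Lemma 5.1 a) gives $s=t$, and hence $\xi_t=1$. Thus $\pi(J)=1$.

The pattern can be read off from $Y_t$. For $y$ with pattern $M$,

$$F(\cdot\mid y)=(1-\pi(M))F_0+\pi(M)F_1.$$

In a companion chain, each block of $p$ steps therefore falls entirely in $[3,4]$ with conditional probability at least $\pi_0^p$. After such a block all patterns equal $J$. This proves i).

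For ii), note that the sample contains some $Y_s\in[3,4]^m$ with probability tending to one. On that event, and for $b<2$, a draw at $y\in[3,4]^m$ uses only indices $s$ with $Y_s\in[3,4]^m$. This is also true when the denominator in (2.3) vanishes. For these indices $X_s\in[3,4]$. So $p$ consecutive bootstrap values in $[3,4]$ trap the series, and it remains to bound the time until they occur.

Fix $\tau\in(0,1/2)$, and let $f_0,f_1$ be the densities of $F_0,F_1$. Choose $\eta>0$ so that the compact set $G=\{f_0+f_1\ge\eta\}$ has mass at least $1-\tau$ under both laws. For small $b$ we have $e(y,1)\ge cb^m$ on $G^m$. Also $e(y,1_I)/e(y,1)=F(I\mid y)$ there, since a window meets only one pattern.

Apply Lemma 5.3 to the functions $1$ and $(1+1_I)/2$, for $I=G^c$ and $I=G\cap[3,4]$. With probability tending to one,

$$\hat F_b(G^c\mid y)\le2\tau,\qquad\hat F_b(G\cap[3,4]\mid y)\ge\pi_0/2\qquad(y\in G^m).$$

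Let $n=(k+1)p$. The probability that one of $X_1^*,\dots,X_n^*$ lies outside $G$ is at most $2n\tau+o(1)$. The probability that all lie in $G$, but none of the last $k$ blocks of length $p$ lies in $[3,4]$, is at most $\{1-(\pi_0/2)^p\}^k+o(1)$. Let $T\to\infty$, then $\tau\to0$, and then $k\to\infty$. ∎

PROOF OF THEOREM 2.3 i). Let $q(z\mid y)$ be the conditional density. It is uniformly continuous and bounded away from zero, and $g$ and $V$ are continuous.

Write $Z_t=(X_{t-1},\dots,X_{t-p})$, so that $Y_t=y(Z_t)$ for a coordinate projection $y(\cdot)$. Let $Q$ be the transition kernel from $Z_t^\circ$ to $Z_{t+p}^\circ$. Its density is a product of $p$ factors $q$, and so is continuous and bounded below. By Doeblin's theorem, $Q$ has a unique invariant law $\nu$, and $Q^k(z,\cdot)\to\nu$ in total variation, uniformly in $z$. The one-step kernel commutes with $Q$ and therefore also preserves $\nu$. Hence the stationary companion chain exists and is unique in law.

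Let $\Psi(z)$ be the density at $x$ of $Y_{t+p}^\circ$ given $Z_t^\circ=z$. It is positive and jointly continuous in $(x,z)$, and $f^\circ(x)=\int\Psi\,d\nu$. If $J$ is regular, uniqueness and Theorem 2.1 give $f^\circ=f$.

We next compare the bootstrap transition with $Q$. Divide $[0,1]$ into cells of length $\Delta=1/\lceil h^{-1}\log T\rceil$. For every cell $I$, every $y\in[0,1]^m$ and large $T$,

$$e(y,1_I)\ge cb^m\Delta\ge T^{\delta/2-1}.$$

The bound holds at the boundary too, because $K$ is bounded below near zero. The ratio $e(y,1_I)/e(y,1)$ is an average of $F(I\mid v)$ over $\|v-y\|\le b$. So Lemma 5.3 gives

$$\hat F_b(I\mid y)=\Delta\,q(z\mid y')\{1+o_P(1)\},\tag{5.2}$$

uniformly in $I$, $z\in I$, and $y,y'\in[0,1]^m$ with $\|y-y'\|\le\Delta$.

Apply the same lemma to affine images of $\phi$ and $\phi^2$ with values in $[1/2,1]$. It shows that the variance $\hat V_b(y)$ of $\phi$ under $\hat F_b(\cdot\mid y)$ converges uniformly to $V(y)$, in probability. By the subsequence criterion, we may fix the data and assume that all these errors tend to zero.

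Let $\hat Q$ be the $p$-step kernel of $Z_t^*$. Multiplying $p$ relations of the form (5.2) gives

$$\hat Q(z,S)=Q(z,S)\{1+o(1)\},\tag{5.3}$$

uniformly in $z$ and in the boxes $S$ that are products of $p$ cells. In particular, $\hat Qw\to Qw$ uniformly for every continuous $w$.

For $H=K$ or $H=K^2$, put $w_T(z)=h^{-m}H((x-y(z))/h)$. Its oscillation on a box is $O(\Delta h^{-m-1})$, and the boxes that meet its support have total $Q(z,\cdot)$-mass $O(h^m)$. Since $\Delta/h\to0$, (5.3) yields

$$\hat Qw_T=Qw_T+o(1)=\Psi\int H+o(1)$$

uniformly. As $Q$ preserves continuity, for every fixed $k$ we obtain, again uniformly,

$$\hat Q^{k+1}w_T\to(Q^k\Psi)\int H.\tag{5.4}$$

For $t>(k+2)p$, consider the variables

$$w_T(Z_t^*)-\hat Q^{k+1}w_T(Z_{t-(k+1)p}^*).$$

They are centered, have variance $O(h^{-m})$, and are uncorrelated at distances of at least $(k+1)p$. Their average thus has variance $O(1/(Th^m))$. The omitted initial terms contribute $O(1/(Th^m))$ to the average of $w_T(Z_t^*)$. Using (5.4) and then letting $k\to\infty$, we conclude that

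$$\frac1{Th^m}\sum_tH\bigl((x-Y_t^*)/h\bigr)\to f^\circ(x)\int H\tag{5.5}$$

in bootstrap probability.

The variables

$$(Th^m)^{-1/2}\{\phi(X_t^*)-\hat g_b(Y_t^*)\}K((x-Y_t^*)/h)$$

are martingale differences bounded by $C(Th^m)^{-1/2}$. By the convergence of $\hat V_b$ and by (5.5) with $H=K^2$, the sum of their conditional variances converges to $V(x)f^\circ(x)\int K^2$. Now (M), together with (5.5) for $H=K$, gives (2.4).

Finally, suppose that $Th^{m+2}=o(b^2)$, so that $h\le b$ eventually. The Lipschitz property of $K$ and Lemma 5.3 give

$$\sup_{\|y-x\|\le h}|\hat g_b(y)-\hat g_b(x)|\le\frac{C(h/b)\,\#\{s:\|Y_s-x\|\le2b\}}{\inf_{y\in[0,1]^m}\sum_sK((y-Y_s)/b)}=O_P(h/b).$$

Hence $\sqrt{Th^m}\,|\bar g^*(x)-\hat g_b(x)|=o_P(1)$. ∎

PROOF OF THEOREM 2.3 ii). By Lemma 5.1 b), choose $k<j$ in $J$ with $d=j-k\notin J$. Let $x'$ and $x''$ be the coordinates of $x$ that belong to the lags $k$ and $j$. Let the $\omega_t$ be i.i.d. nondegenerate Bernoulli variables, and let $u,v$ be positive functions on $\{0,1\}$.

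For $a,a'\in\{0,1\}$, choose a continuous positive density $\varphi_{a,a'}$ on $[0,1]$ that equals $u(a')$ at $x'$, equals $v(a)$ at $x''$, and equals $1$ at the other coordinates of $x$. Given $\{\omega_t\}$, let the $X_t$ be independent with densities $\varphi_{\omega_t,\omega_{t-d}}$. This process is stationary and $d$-dependent, and it satisfies (A3).

Since $d\notin J$, the vector $Y_t$ involves neither $\omega_t$ nor $\omega_{t-d}$. So $X_t$ is independent of $Y_t$, and the stationary companion chain is i.i.d. Because $t-k-d=t-j$, we have

$$\frac{f(x)}{f^\circ(x)}=\frac{E[u(\omega_0)v(\omega_0)]}{Eu(\omega_0)\,Ev(\omega_0)}.$$

This ratio tends to $0$ as $u$ and $v$ approach the indicators of different points. It tends to $1/P(\omega_0=1)$ as both approach the indicator of $\{1\}$. By continuity, it takes the value $\rho$ for suitable $u$, $v$ and $P(\omega_0=1)$.

The function $g$ is constant and $V>0$. The variables $(\phi(X_t)-g(x))K((x-Y_t)/h)$ are centered, bounded and finitely dependent, with variance $h^m\{V(x)f(x)\int K^2+o(1)\}$. Their covariances at nonzero lags are $O(h^{m+1})$, because two different vectors $Y_t$ involve at least $m+1$ times and all joint densities are bounded. Similarly, $N^{-1}\sum_tK_h(x-Y_t)\to f(x)$ in probability. The asserted normal limit follows from (D). ∎

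PROOF OF THEOREM 2.4. The bandwidth conditions imply $h/b\to0$. For $\psi\in\{1,\phi,\phi^2\}$, put $\psi_b(z)=E\psi(z+bW_1)$ and

$$r_\psi(y)=\int\psi(z)f_{XY}(z,y)\,dz,\qquad\hat r_\psi(y)=N^{-1}\sum_s\psi_b(X_s)L_b(y-Y_s).$$

Then $g^\dagger(x)=\hat r_\phi(x)/\hat r_1(x)$. We first show that, for every partial derivative $\partial$ of order at most two,

$$\sup_{\|y-x\|\le h}E|\partial\hat r_\psi(y)-\partial r_\psi(x)|\to0.\tag{5.6}$$

The expectation of $\partial\hat r_\psi(y)$ is

$$\int L_b(y-v)\int\psi(z)\,\{\kappa_b*\partial f_{XY}(\cdot,v)\}(z)\,dz\,dv.$$

By (A5), $\kappa_b*\partial f_{XY}(\cdot,v)\to\partial f_{XY}(\cdot,x)$ in $L^1$ as $b\to0$ and $v\to x$. So the expectation converges as required.

The summands of $\partial\hat r_\psi(y)$ are bounded by $Cb^{-m-2}$ and are nonzero with probability $O(b^m)$. By (A1), their covariance at lag $l$ is at most $Cb^{-2m-4}\min(b^m,e^{-cl})$ in modulus. The variance of $\partial\hat r_\psi(y)$ is therefore $O(\log T/(Tb^{m+4}))$. This proves (5.6). In particular, $g^\dagger(x)\to g(x)$ in probability.

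Let $E^\dagger$ denote expectation given the data, and put

$$\zeta_t=\{\phi(X_t^\dagger)-g^\dagger(x)\}K((x-Y_t^\dagger)/h).$$

Given the data, these variables are bounded and $p$-dependent. The function $\hat r_\phi-g^\dagger(x)\hat r_1$ vanishes at $x$. So (2.7), Taylor's formula with integral remainder, (A2) and (5.6) give

$$\begin{aligned}\sum_tE^\dagger\zeta_t&=Nh^m\bigl[K_h*(\hat r_\phi-g^\dagger(x)\hat r_1)\bigr](x)\\&=Nh^{m+2}\Bigl[\frac{K_2}{2}\{\nabla^2(gf)-g\nabla^2f\}(x)+o_P(1)\Bigr].\end{aligned}\tag{5.7}$$

In the same way,

$$\sum_tE^\dagger\zeta_t^2=Nh^m\Bigl\{V(x)f(x)\int K^2+o_P(1)\Bigr\}.\tag{5.8}$$

Let $\chi_t=1\{\|Y_t-x\|\le2b\}$, so that $\sum_t\chi_t=O_P(Tb^m)$. For large $T$, the event $\zeta_t\ne0$ requires $\chi_t=1$ and confines $m$ of the noise variables to intervals of length $2h/b$. For $l\ge1$, the event $\zeta_{t+l}\ne0$ confines the further variable $W_{t+l-j_1}$. Thus

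$$E^\dagger|\zeta_t|\le C\chi_t(h/b)^m,\qquad E^\dagger|\zeta_t\zeta_{t+l}|\le C\chi_t(h/b)^{m+1}.$$

Since $2m\ge m+1$, the conditional variance of $\sum_t\zeta_t$ differs from (5.8) by

$$O_P\bigl(Tb^m(h/b)^{m+1}\bigr)=o_P(Th^m).$$

The centered third absolute moments sum to $O_P(Th^m)$. By (D) and (5.7),

$$(Th^m)^{-1/2}\sum_t\zeta_t\Rightarrow^*N\Bigl(f(x)B(x),\ V(x)f(x)\int K^2\Bigr).$$

The denominator $N^{-1}\sum_tK_h(x-Y_t^\dagger)$ has conditional mean $f(x)+o_P(1)$ and conditional variance $O_P(1/(Th^m))$. Slutsky's lemma completes the proof. ∎
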